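# Exact Sampling in Log-linear Models with Sharded Inner Product Search: The Optimal Trade-off Between Copies and Retrievals

Claude

*Autonomous unpublished manuscript*

## Abstract

Lazy Gumbel sampling draws exact, independent samples from a log-linear model on $n$ states by retrieving $O(\sqrt n)$ scores, using one Maximum Inner Product Search (MIPS) index. We ask how far this cost can fall if the index is split into shards and each feature vector may be stored $r$ times. For black-box indices, we determine the answer for every $n$, $r$ and feature dimension $d$, up to factors polynomial in $r$ and $\log n$. With one copy, the optimal cost is the median of $n^{1/3}$, $d$ and $n^{1/2}$. With $r$ copies, it is $n^{1/(2r+1)}$ in low dimension. In unrestricted dimension, the optimal exponents for $r=1,\dots,5$ are $1/2,\ 1/3,\ 2/7,\ 1/4,\ 1/4$, and they decay like $1/\sqrt{3r}$.

## 1 INTRODUCTION

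Log-linear models over large output spaces are common in language and vision, and they are rarely queried only once. Decoding, learning and random walks all draw long sequences of samples in which the features stay fixed and the parameters depend on earlier draws.

Mussmann, Levy and Ermon (2017) showed that a MIPS index makes each such draw cheap. They retrieve the top $k$ states, perturb them with fresh Gumbel noise, and inspect at most $n/k$ other states in expectation. The samples are exact and independent for every parameter vector, at a cost of $O(\sqrt n)$ scores each. Other methods retrieve far fewer scores by freezing randomness into the index (Mussmann and Ermon, 2016; Mussmann et al., 2026; Zharkov et al., 2026). Their guarantees are averages over that frozen randomness for a query fixed in advance, so they do not supply an unlimited stream of exact samples.

Vector databases are routinely sharded and replicated. This suggests a question. *If we keep the guarantee of lazy Gumbel sampling, but may place $r$ copies of the data in indices however we like, how many scores must a sample retrieve?*

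We contribute the following.

- We give an explicit quantity $T^*(n,d,r)$ that answers this question up to factors polynomial in $r$ and $\log n$.
- We give an exact sampler that attains it. With no extra copies, it retrieves $\tilde O(n^{1/3}+d)$ scores.
- We prove a matching lower bound for arbitrary overlapping families of indices.
- We evaluate $T^*$. For $d=n^\gamma$ with fixed $\gamma\in(0,1]$, the optimal exponent is asymptotic to $\sqrt{\gamma(2-\gamma)/(3r)}$ as $r$ grows.

## 2 BACKGROUND

### 2.1 LOG-LINEAR MODELS

Each state $i\in[n]$, with $n\ge3$, has a feature vector $\phi_i\in\mathbb R^d$. A parameter $\theta$ defines scores and probabilities
$$y_i=\theta\cdot\phi_i,\qquad p_i=\frac{e^{y_i}}{\sum_k e^{y_k}}.$$
A *level set* is a set of the form $\{i:\theta\cdot\phi_i>\tau\}$.

### 2.2 BLACK-BOX MAXIMUM INNER PRODUCT SEARCH

An *index* on $S\subseteq[n]$ presents the states of $S$ in decreasing order of score, with ties broken by state number. A sampler may make two kinds of *access*, each of unit cost.

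- A *read* returns the state and score at a given position of an index, or reports that the list has ended. All earlier positions must already have been read.
- An *evaluation* returns $y_i$ for a chosen $i$.

By doubling $k$, this is equivalent within a constant factor to charging $k$ for a top-$k$ query. A *layout with $r$ copies* is a family of indices with $\sum_S|S|\le rn$, where $r$ is a positive integer.

**Definition 2.1 (Scheme).** A scheme draws a random seed, independently of the features, which determines a layout. Its sampler knows the seed, uses fresh coins, and learns about the model only through accesses. The scheme has *cost* $T\ge1$ and *error* $\epsilon$ if the following holds for every choice of features, with probability at least $1-1/n$ over the seed. For **all** $\theta$, the sampler makes at most $T$ accesses in expectation, and its output is within total variation distance $\epsilon$ of $p$. The scheme is *exact* if $\epsilon=0$.

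The guarantee is conditional on the seed. Repeated samples are therefore independent, and $\theta$ may depend on anything that came before. Lazy Gumbel sampling is an exact scheme with $r=1$ and cost $O(\sqrt n)$.

The features are kept behind the oracle because a sampler that knew them could deduce all $n$ scores from $d$ evaluations, by a brute-force computation that accesses do not measure. When $d\ge n$, our lower bound holds without this restriction.

### 2.3 NOTATION AND STANDARD FACTS

Throughout, $\lambda=\lceil c_0\,r\ln^2n\rceil$ for a sufficiently large absolute constant $c_0$, and $\tilde O$ hides powers of $\lambda$. Besides Chernoff bounds, we use two facts.

**Proposition 2.1 (Sauer, 1972, applied to halfspaces).** Any $n$ features in $\mathbb R^d$ have at most $(n+1)^{d+1}$ level sets.

**Proposition 2.2 (Davidson and Szarek, 2001).** Let $k\le d$ and $x>0$. The least singular value of a $k\times d$ matrix of independent $N(0,1)$ entries is at least $\sqrt d-\sqrt k-x$ with probability at least $1-e^{-x^2/2}$.

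## 3 METHOD

### 3.1 THE OPTIMAL BUDGET

We begin with the intuition. Suppose we have $T$ accesses and want a random member of a level set of size $K$. If $K\ge n/T$, uniform evaluations find one. Otherwise, consider a copy of the data split into $m$ shards. If $m>KT$, the shards we can afford to visit are likely to miss the set. If $m<K/T$, most of its members lie too deep to reach. So each copy serves a limited range of sizes.

In high dimension there is a second obstacle, because $\theta$ can select a set that crowds into a few shards. If the set occupies a $1/g$ fraction of the shards, and each shard must be read to depth $\max\{1,K/m\}$, then noticing it costs $g\max\{1,K/m\}$ accesses. The layout must prevent such crowding from happening in all copies at once.

Say that $m$ *sees* $K$ at budget $T$ if $K/T\le m\le KT$, and define
$$g_T(m,K)=\begin{cases}T\min\{1,m/K\}&\text{if $m$ sees $K$,}\\ 1&\text{otherwise.}\end{cases}$$

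**Definition 3.1.** A real number $T>1$ is *admissible* if there are reals $m_1,\dots,m_r\ge1$ with two properties.

- **Coverage.** Every real $K$ with $1\le K<n/T$ is seen by some $m_j$.
- **Expansion.** Every real $K$ with $T<K<\min\{d,n/T\}$ satisfies $K\prod_j g_T(m_j,K)\ge n$.

Let $T^*=T^*(n,d,r)$ be the infimum of the admissible values. The value $T=n$ is always admissible.

**Theorem 3.1.** *With $r$ copies, there is an exact scheme of cost $O(\lambda^9T^*)$. Every scheme with $r$ copies and error at most $\lambda^{-2}$ has cost at least $T^*/(4\lambda^5)$.*

The two halves are Theorems 3.4 and 3.5 below. Both use a rounding lemma.

**Lemma 3.1.** *Let $c\ge1$, $K'\le K\le cK'$, $m'\le m\le cm'$ and $T\ge cT'$. If $m'$ sees $K'$ at budget $T'$, then $m$ sees $K$ at budget $T$. In every case, $g_T(m,K)\ge g_{T'}(m',K')$.*

*Proof.* If $m'$ sees $K'$, then $K/T\le K'/T'\le m\le cK'T'\le KT$, and $T\min\{1,m/K\}\ge T'\min\{1,m'/K'\}$. Otherwise $g_{T'}(m',K')=1$, and $g_T\ge1$ always. ∎

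### 3.2 SHARDING

By Lemma 3.1, we can fix an admissible $T=O(T^*)$ with integer values $m_j$. We may take $m_j\le n$, since larger values see no $K<n/T$. We may also assume that the $O(\lambda^9T)$ cost bound derived below is at most $n$, since otherwise evaluating every score meets it. In particular $T<n$, and coverage at $K=1$ lets us assume $m_1\le T$.

The layout is random. In copy $j$, each state is sent to one of $m_j$ shards, uniformly and independently. Each shard is an index.

For a power of two $K$ with $1\le K<n/T$, put
$$J=\{j:m_j\le KT\},\qquad \ell_j=2\lambda T\min\{1,K/m_j\}\quad(j\in J).$$
Note that $2\lambda\le\ell_j\le2\lambda T$. Call the layout *peelable* if, for every such $K$ and every nonempty subset $V$ of a level set of size at most $K$, some shard $b$ of some copy $j\in J$ satisfies $1\le|V\cap b|\le\ell_j$.

**Theorem 3.2.** *For any features, the layout is peelable with probability at least $1-1/n$.*

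Appendix A.1 gives the proof. Peelability is the only property of the seed that we need.

### 3.3 SAMPLING A LEVEL SET

Let $A$ be the set of states above a known threshold, and let $K<2n$ be a power of two with $|A|\le K$. We want a *trial* that returns each member of $A$ with the same known probability $1/M$, and otherwise returns nothing. If $K\ge n/T$, the trial evaluates a uniform state and returns it if it lies in $A$, so $M=n$.

For $K<n/T$, the difficulty is that a state can be buried in all of its shards and must still receive its exact share. We cut the shards into many random *cells* and give each state a different cell as its home. A state obtains a cell once all the other members of that cell have found homes. Peelability ensures that this recursion ends, and fresh randomness keeps it short on average.

> **Algorithm 1: Trial$(A,K)$ for $K<n/T$**
>
> 1. Let $L_j=\lceil2\lambda^4\ell_j\rceil$. For each copy $j\in J$ and round $s\in[\lambda]$, give every state an independent uniform label in $[L_j]$. Labels can be drawn lazily.
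> 2. A *cell* consists of a shard of a copy $j\in J$, a round, and a label in $[L_j]$. Its members are the states of $A$ in that shard with that label in that round. There are $M=\lambda\sum_{j\in J}m_jL_j$ cells. To *list* a cell, read its shard from the top until the list leaves $A$ or ends.
> 3. Choose a uniform cell $c$, list it, and call Home on each member.
> 4. Return the member whose home is $c$, if there is one.
>
> **Home$(i)$.** For each cell containing $i$, start a process that lists the cell and then calls Home on its other members, one after another. Advance these processes in a fixed cyclic order, one read at a time. Return the cell of the first process to finish.

Every process makes a read before it recurses, so the next read is always well defined. Repeated reads are charged again.

**Theorem 3.3.** *Assume the layout is peelable, and let $\Gamma=28\lambda^7T$. There is an event on the labels, of probability at least $1-n2^{-\lambda}$, conditional on which the trial returns each $i\in A$ with probability exactly $1/M$ and makes at most $\Gamma K/M$ accesses in expectation. Moreover, $K\le2M$.*

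We call labels in this event *good*. Appendix A.2 gives the proof.

### 3.4 SAMPLING THE MODEL

We now combine trials on a logarithmic number of level sets.

> **Algorithm 2: Sharded Sampling**
>
> 1. Read the top of each shard of copy 1 to find $y_{\max}$. Write $w_i=e^{y_i-y_{\max}}$, $Q=\lceil2\log_2n\rceil$ and $A_q=\{i:w_i>2^{-q}\}$.
> 2. For each $q\in[Q]$, start with $K=2^{\lceil\log_2n\rceil}$. Run $\lceil\lambda M/K\rceil$ trials on $(A_q,K)$, and estimate $|A_q|$ by $M$ times the fraction that return a state. If the estimate is at most $3K/8$ and $K>1$, halve $K$ and repeat. Call the final values $K_q$ and $M_q$.
> 3. Choose $q$ with probability proportional to $2^{-q}M_q$ and run a trial on $(A_q,K_q)$. If it returns a state $i$ with $w_i\le2^{1-q}$, output $i$ with probability $2^{q-1}w_i$. Repeat this step until a state is output.
>
> If the number of accesses reaches $n^3$, stop and report failure.

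Let $\tilde p_i$ be the probability that Algorithm 2 outputs $i$. We remove its small error with the mixture correction of Göbel et al. (2024). With probability $1-2/n$, run Algorithm 2 and return its output. If it is not run, or if it fails, evaluate all $n$ scores, compute $\tilde p$, and sample proportionally to $p-(1-2/n)\tilde p$. Computing $\tilde p$ needs no further accesses, because Algorithm 2 has finitely many executions.

**Theorem 3.4.** *On a peelable layout, for every $\theta$, the corrected algorithm outputs an exact sample from $p$ and makes $O(\lambda^9T)$ accesses in expectation.*

Appendix A.3 gives the proof.

### 3.5 LOWER BOUND

A general layout need not consist of partitions, and it may treat different states differently. We show that any efficient scheme nevertheless has a state that lies in at most $r$ indices, and whose values $n/|S|$ satisfy coverage and expansion.

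**Theorem 3.5.** *If a scheme with $r$ copies has cost $T_0$ and error at most $\lambda^{-2}$, then $T^*\le4\lambda^5T_0$.*

Appendix A.4 gives the proof. Coverage is forced by a one-dimensional model with a single fixed $\theta$, so it is the price of fresh samples. Expansion is forced by parameters that depend on the layout.

## 4 EXAMPLES

The next theorem evaluates $T^*$. Its proof is in Appendix A.5.

**Theorem 4.1.**

1. *If $d\le n^{1/(r+1)}$, then $T^*=\max\{d,\,n^{1/(2r+1)}\}$.*
2. *For $r\in\{1,2\}$ and every $d$, $T^*$ is the median of $n^{1/(2r+1)}$, $d$ and $n^{1/(r+1)}$.*
3. *If $d\ge n$, then $\log_nT^*=\frac12,\frac13,\frac27,\frac14,\frac14$ for $r=1,\dots,5$.*
4. *Let $\gamma=\min\{1,\log_nd\}$ and $\nu\ge2$. The least $r$ for which $n^{1/\nu}$ is admissible satisfies*
$$\max\Big\{\frac{\nu-1}2,\ \frac{\gamma(2-\gamma)}3\nu^2-\nu\Big\}\le r\le\frac{\gamma(2-\gamma)}3\nu^2+4\nu .$$

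| Copies $r$ | 1 | 2 | 3 | 4 | 5 | large $r$ |
|---|---|---|---|---|---|---|
| $d\le n^{1/(2r+1)}$ | 1/3 | 1/5 | 1/7 | 1/9 | 1/11 | $1/(2r+1)$ |
| $d\ge n$ | 1/2 | 1/3 | 2/7 | 1/4 | 1/4 | $\sim1/\sqrt{3r}$ |

*Table 1: The optimal exponent of $n$ in the cost of one exact sample.*

Among one-copy schemes, lazy Gumbel sampling therefore has the optimal exponent precisely when $d\ge n^{1/2-o(1)}$. In unrestricted dimension, a fifth copy does not improve the exponent.

Part 4 also gives the storage needed for polylogarithmic cost. It is $\Theta(\log n/\log\log n)$ copies when $d$ is polylogarithmic, and $\Theta((\log n/\log\log n)^2)$ copies when $d=n^{\Omega(1)}$.

## 5 RELATED WORK

Our result can be compared with two lines of work. The first keeps the sampling randomness fresh and uses one index. It begins with Mussmann, Levy and Ermon (2017). Wu, Ohrimenko and Wirth (2023) obtain $O(\sqrt n)$ accesses for the exponential mechanism, with a matching lower bound for private selection from one sorted list. Haris, Choi and Laksanawisit (2026) apply lazy Gumbel sampling to private data release. To our knowledge, $O(\sqrt n)$ was the best published bound under Definition 2.1.

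The second line freezes randomness during preprocessing, as in Mussmann and Ermon (2016). Mussmann et al. (2026) estimate sums to accuracy $\varepsilon$ with $O(\varepsilon^{-2}\log n)$ retrievals from random levels. Zharkov et al. (2026), whose way of counting retrievals we follow, achieve $O(\log n+\varepsilon^{-2})$ for attention. They also give trade-offs in the *number* of indices and an $\Omega(\sqrt n/\varepsilon)$ bound for one index, and they note that their model ignores index sizes. These estimation algorithms fit within one copy. Theorem 3.1 shows that exact sampling with the same storage is polynomially harder, even when $d=1$.

Several of our tools have precedents. Independence across queries, and grouping by weight, are standard in independent range sampling (Afshani and Phillips, 2019). Stockmeyer (1985) and Ron and Tsur (2014) study counting with restricted subset queries, and hiding a set behind decoys appears in the lower bounds of Ron and Tsur and of Zharkov et al. Peeling is familiar from erasure codes (Luby et al., 2001), and Eden, Ron and Rosenbaum (2019) use a related layering to sample edges. Home is in the spirit of the local simulation of greedy algorithms by Nguyen and Onak (2008).

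## 6 CONCLUSION

We have characterized the number of black-box retrievals needed for an exact sample from a log-linear model, as a function of storage and dimension. Random shards of well-chosen sizes are optimal up to factors polynomial in $r$ and $\log n$.

The result concerns accesses to exact indices on unmodified vectors, and we make no claim about running time. Each shard has its own search overhead, our powers of $\lambda$ are large, and the correction step, which runs with probability $O(1/n)$, may take exponential computation. Without that step, the sampler has error $O(1/n)$. The corresponding trade-off for approximate indices remains open.

## APPENDIX

### A.1 SHARDING

*Proof of Theorem 3.2.* Fix $K$. Call a nonempty set $V$ of size $k\le K$ *stuck* if, for every $j\in J$, each shard of copy $j$ that meets $V$ contains more than $\ell_j$ of its members.

A stuck set meets at most $k/\ell_j$ shards of copy $j$. For fixed $V$, a union bound over these shards shows that this has probability at most
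$$m_j^{k/\ell_j}\Big(\frac{k}{\ell_jm_j}\Big)^k\le\Big(\frac{k}{\lambda T\min\{m_j,K\}}\Big)^k, \tag{1}$$
where we used $m_j^{1/\ell_j}\le2$. These events are independent across copies. There are three cases.

**Case $k\le\lambda T$.** Since $m_1\le T$, we have $1\in J$ and $\ell_1\ge2\lambda\min\{T,K\}\ge k$. So $V$ is not stuck.

**Case $\lambda T<k<\lambda d$.** Expansion applies at $K_0=k/\lambda$. Every copy $j$ that sees $K_0$ belongs to $J$, and for it (1) is at most $g_T(m_j,K_0)^{-k}$. Hence $V$ is stuck with probability at most $(K_0/n)^k$. There are at most $(en/k)^k$ sets of size $k$, so one of them is stuck with probability at most $(e/\lambda)^k$.

**Case $k\ge\lambda d$.** By coverage, some copy sees $K$, and for it (1) is at most $(k/(\lambda K))^k$. By Proposition 2.1, the number of $k$-subsets of level sets of size at most $K$ is at most
$$(n+1)^{d+1}(eK/k)^k\le(2eK/k)^k.$$
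One of them is stuck with probability at most $(2e/\lambda)^k$.

In the last two cases $k\ge\lambda$. Summing over $k$, and over the at most $1+\log_2n$ values of $K$, gives at most $1/n$. ∎

### A.2 SAMPLING A LEVEL SET

*Proof of Theorem 3.3.* If $K\ge n/T$, the trial costs $1\le TK/M$ and all claims are immediate. Let $K<n/T$. A copy $j$ that sees $K$ has $m_j\ell_j\ge K$, so $M\ge K$.

Given the labels, Home is deterministic. Let $N(i)\le\infty$ be the number of reads made by Home$(i)$. Each state lies in at most $\lambda r\le\lambda^2$ cells. So for any cell $c\ni i$, with shard $b$,
$$N(i)\le\lambda^2\Big(1+|A\cap b|+\sum_{i'\in c\setminus\{i\}}N(i')\Big). \tag{2}$$

**Homes are distinct.** If Home$(i)$ returns $c$, it has listed $c$ and completed Home$(i')$ for every other member $i'$. Thus $N(i)>N(i')$. Two states with the same home would violate this inequality in one direction.

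**Good labels.** Start with $V=A$. While $V$ is nonempty, use peelability to pick a shard $b$, of a copy $j\in J$, with $1\le|V\cap b|\le\ell_j$. Remove the *group* $V\cap b$ from $V$, and set $b(i)=b$ and $j(i)=j$ for its members. No shard is picked twice. Write $i'\prec i$ if $i'$ is removed at an earlier step than $i$. This order does not depend on the labels.

Call the labels good if every $i\in A$ has a round in which its label for copy $j(i)$ differs from those of the rest of its group. A given round fails with probability at most $\ell_{j(i)}/L_{j(i)}\le1/2$. So the labels are good with probability at least $1-n2^{-\lambda}\ge1/2$.

Let $X_{ii'}$ count the rounds in which $i$ and $i'$ have the same label for copy $j(i)$. Define recursively
$$\sigma(i)=\lambda^2\Big(1+|A\cap b(i)|+\sum_{i'\in A\cap b(i),\ i'\prec i}X_{ii'}\,\sigma(i')\Big).$$
With good labels, $i$ has a cell in $b(i)$ whose other members all precede it. By (2) and induction, $N(i)\le\sigma(i)<\infty$. Every state then has its own home, and the trial returns it with probability exactly $1/M$.

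**Cost.** The value $\sigma(i')$ depends only on the labels of $i'$ and its predecessors. For $i'\prec i$, conditioning on those labels gives
$$\mathbb E[X_{ii'}\sigma(i')]=\frac{\lambda}{L_{j(i)}}\,\mathbb E\,\sigma(i').$$
Let $\Sigma=\sum_{i\in A}\mathbb E\,\sigma(i)$, which is finite. Each $i'$ lies in $r$ shards, and a shard of copy $j$ equals $b(i)$ for at most $\ell_j$ states $i$. Therefore
$$\Sigma\le\lambda^2K(1+2\lambda rT)+\lambda^3r\max_{j\in J}\frac{\ell_j}{L_j}\,\Sigma\le3\lambda^4KT+\frac\Sigma2 .$$
So $\Sigma\le6\lambda^4KT$. Conditional on good labels, $\mathbb E\sum_iN(i)\le12\lambda^4KT$.

Now sum the cost of the trial over all $M$ choices of cell. The calls to Home contribute at most $\lambda^2\cdot12\lambda^4KT$ in expectation. Since $L_j\le8\lambda^5T\min\{1,K/m_j\}$, the initial listings contribute at most
$$\lambda\sum_{j\in J}L_j(m_j+K)\le16\lambda^7KT .$$
Dividing the total by $M$ gives at most $\Gamma K/M$. ∎

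### A.3 SAMPLING THE MODEL

*Proof of Theorem 3.4.* Consider first an *ideal* version of Algorithm 2. It has no cap on accesses, its labels are conditioned to be good, and it fails as soon as an estimate in Step 2 is off by more than $K/8$.

**Step 2.** With accurate estimates, $K$ is halved only if $|A_q|\le K/2$, and the loop stops only if $|A_q|\ge K/4$. (At $K=1$, use that $A_q$ is nonempty.) So Theorem 3.3 applies to every trial, and $K_q\le4|A_q|$.

There are $O(\log^2n)$ estimates. By a Chernoff bound, each is inaccurate with probability at most $2e^{-\lambda/192}$. Each costs at most $(\lambda+K/M)\Gamma\le(\lambda+2)\Gamma$ in expectation.

**Step 3.** Let $W=\sum_q2^{-q}M_q$ and $Z'=\sum_{i\in A_Q}w_i$. Each $i\in A_Q$ has exactly one $q$ with $2^{-q}<w_i\le2^{1-q}$. One iteration outputs it with probability
$$\frac{2^{-q}M_q}{W}\cdot\frac1{M_q}\cdot2^{q-1}w_i=\frac{w_i}{2W}.$$
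So Step 3 outputs $i$ with probability $w_i/Z'$, after $2W/Z'$ iterations in expectation. By Wald's identity, its expected cost is at most
$$\frac{2W}{Z'}\sum_q\frac{2^{-q}M_q}{W}\cdot\frac{\Gamma K_q}{M_q}\le\frac{8\Gamma}{Z'}\sum_q2^{-q}|A_q|\le16\Gamma .$$

Step 1 costs at most $T$. The ideal algorithm thus has expected cost $O(\lambda^9T)$, which we assumed to be at most $n$.

**The real algorithm.** Couple it with the ideal one until a trial draws labels that are not good, or an estimate is inaccurate. Every trial makes an access, so the ideal algorithm runs at most $n$ trials in expectation. The coupling therefore breaks with probability at most
$$n^22^{-\lambda}+O(\log^2n)\,e^{-\lambda/192}\le n^{-5}.$$
Because of the cap, the real algorithm has expected cost $O(\lambda^9T)$. By Markov's inequality, it fails with probability at most $n^{-5}+n^{-2}\le1/n$.

**The correction.** The real algorithm never outputs a state outside $A_Q$. For $i\in A_Q$ we have $p_i\ge1/(2n^3)$. Also $Z'\ge1$ and $\sum_iw_i\le Z'+1/n$. Hence, for $i\in A_Q$,
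$$\tilde p_i\le\frac{w_i}{Z'}+n^{-5}\le p_i\Big(1+\frac1n+\frac2{n^2}\Big)\le p_i\Big(1+\frac2n\Big).$$
So $p-(1-2/n)\tilde p$ is nonnegative. Its total mass equals the probability of entering the correction, which makes the final output law exactly $p$. That probability is at most $3/n$, so the correction adds at most 3 expected accesses. ∎

### A.4 LOWER BOUND

*Proof of Theorem 3.5.* Let $t=\lceil\lambda^2T_0\rceil$ and $B=\lambda^2t$. If $B>n$, then $T^*\le n<B$ and we are done. So assume $n\ge B\ge\lambda^4$.

Stop the sampler, with an arbitrary output, if it tries to exceed $t$ accesses. By Markov's inequality, this adds at most $\lambda^{-2}$ to its error. We use two distributions of independent features:

- $\phi_i=(-\ln(1+u_i),0,\dots,0)$, with $u_i$ uniform on $(0,n)$;
- $\phi_i\sim N(0,I_d)$.

By averaging, there is a seed for which the guarantee fails with probability at most $2/n$ under each distribution. Fix this seed. For each nonempty index $S$, put $m_S=n/|S|$.

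**Lemma A.1 (Coverage).** *Let $1\le K\le n/B$. At most $n/\lambda$ states lie in no index $S$ with $K/B\le m_S\le KB$.*

*Proof.* Let $U$ be the set of these states. Use the first distribution with $\theta=(1,0,\dots,0)$, so that $p_i\propto w_i=1/(1+u_i)$. The sampler's average error is at most $3\lambda^{-2}$.

Call $i$ a *target* if $i\in U$ and $K<u_i\le2K$. A state of $U$ is a target with probability $K/n$, and then $1/(3K)\le w_i\le1$. The other weights have expected sum at most $\ln(1+n)$. By Jensen's inequality,
$$\mathbb E\sum_{i\text{ target}}p_i\ge\frac{|U|}{3n(1+\ln(1+n))}. \tag{3}$$

An index with $m_S<K/B$ contains more than $B$ states with $u_i\le K$ in expectation. Except with probability $rne^{-B/8}\le\lambda^{-2}$, every such index contains at least $t$ of them.

Reveal every $u_i$ with $i\notin U$ or $u_i\le K$. Outside the exceptional event, this determines the first $t$ entries of every index with $m_S<K/B$. It also determines every index with $K/B\le m_S\le KB$, since these avoid $U$. The unrevealed values are independent and uniform on $(K,n)$.

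Any other access can be answered by revealing at most $n/(KB)$ further values. Reveal the value of the output too. Each newly revealed state is a target with probability $K/(n-K)\le2K/n$. So the output is a target with probability at most
$$\lambda^{-2}+2(t+1)/B\le5\lambda^{-2}.$$
The left side of (3) is therefore at most $8\lambda^{-2}$, which gives $|U|\le n/\lambda$. ∎

**Lemma A.2 (Expansion).** *Let $K$ be an integer with $B\le K\le\min\{d/\lambda,n/B\}$. At most $3n/\lambda$ states $i$ satisfy*
$$K\prod_{S\ni i}g_B(m_S,K)<n/\lambda. \tag{4}$$

*Proof.* **Decoys.** Let $k_S=\lfloor K/(rm_S)\rfloor$. The storage bound gives $\sum_Sk_S\le K$. Choose a set $D$ of $K$ states that contains at least $k_S$ members of every $S$. Note that
$$\max\{1,K/m_S\}\le r(1+k_S). \tag{5}$$
For $H\subseteq[n]\setminus D$ with $|H|\le K$, let $P_H$ be the following law on scores. States of $D$ score $\ln(2n^2)$, states of $H$ score $\ln(n^2)$, and all other scores are independent $N(0,1)$.

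**These scores arise in dimension $d$.** Use Gaussian features. Since $|D\cup H|\le2d/\lambda$ and $d\ge\lambda$, Proposition 2.2 shows that the feature matrix of $D\cup H$ has least singular value at least $\sqrt d/2$, except with probability $e^{-d/32}\le1/n$.

The vector of prescribed scores has norm at most $3\sqrt{2K}\ln n\le\sqrt d/2$. So some $\theta$ of norm at most 1 produces it. Add a vector from the null space to make $\|\theta\|=1$. This $\theta$ depends only on the features of $D\cup H$, so the remaining scores are independent $N(0,1)$. The sampler's average error under $P_H$ is thus at most $2\lambda^{-2}+3/n\le3\lambda^{-2}$.

**Every hidden set must be noticed.** Run the sampler under $P_\emptyset$. Let $a_S$ be the probability that it reads position $k_S+1$ of $S$. Let $a_i$ be the probability that it evaluates or outputs $i$. Then
$$\sum_S(1+k_S)a_S\le t,\qquad\sum_ia_i\le t+1. \tag{6}$$
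We claim that every $H\subseteq[n]\setminus D$ of size $K$ satisfies
$$f(H):=\sum_{S:\,S\cap H\ne\emptyset}a_S+\sum_{i\in H}a_i\ge\frac14. \tag{7}$$

Couple the runs under $P_\emptyset$ and $P_H$ using the same coins and Gaussians. Except with probability $ne^{-2\ln^2n}$, all the Gaussians are below $2\ln n$. In that case the first $k_S$ entries of each $S$ are the same decoys in both runs, and indices disjoint from $H$ agree entirely. So under $P_H$, the output lies in $H$ with probability at most $f(H)+ne^{-2\ln^2n}$.

By Jensen's inequality, the expected model probability of $H$ is at least $Kn^2/(3Kn^2+2n)\ge0.3$. Together with the error bound, this proves (7).

**Discarding closely watched states.** Call $S$ *large* if $m_S\le KB$, and *small* otherwise. Put
$$\alpha(i)=a_i+\sum_{\text{small }S\ni i}a_S,\qquad\beta(i)=\sum_{\text{large }S\ni i}a_S .$$
By (5), (6) and $B\le K\le n/B$,
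$$\sum_i\alpha(i)\le\frac{3tn}{KB},\qquad\sum_i\beta(i)\le\frac{rtn}{K}\le\frac{rtn}B .$$
Let $U$ consist of the states outside $D$ that satisfy (4), $\alpha(i)\le1/(10K)$ and $\beta(i)\le1/40$. By Markov's inequality, at most $71rtn/B\le n/\lambda$ states satisfying (4) lie outside $U$. It remains to show that $|U|<2n/\lambda$.

**Finding an unnoticed set.** Suppose $|U|\ge2n/\lambda$. Mark each large index independently with probability $1/g_B(m_S,K)$, which is at most $\max\{1,K/m_S\}/B$. Let $X$ be the sum of $a_S$ over marked indices. By (5) and (6), $\mathbb EX\le rt/B\le1/40$.

Call $i\in U$ *eligible* if all its large indices are marked. By (4), this has probability more than $\lambda K/n$. By independence,
$$\mathbb E[X\mid i\text{ eligible}]\le\beta(i)+\mathbb EX\le1/20 .$$
So, given that $i$ is eligible, $X\le1/10$ with probability at least $1/2$. It follows that
$$\mathbb E\big[\#\{\text{eligible states}\}\cdot\mathbf 1\{X\le1/10\}\big]\ge|U|\,\frac{\lambda K}{2n}\ge K .$$
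Some marking therefore has $X\le1/10$ and at least $K$ eligible states. Let $H$ consist of $K$ of them. Then $f(H)\le X+\sum_{i\in H}\alpha(i)\le1/5$, contradicting (7). ∎

**Completing the proof.** By the storage bound, at least $n/(r+1)$ states lie in at most $r$ indices. Apply both lemmas to all powers of two in their ranges. Together they exclude at most
$$4n(1+\log_2n)/\lambda<n/(r+1)$$
states. So some state lies in at most $r$ indices and is never excluded. Let $m_1,\dots,m_r$ be the values $m_S$ of its indices, padded with ones.

We show that these values make $T=2\lambda B$ admissible. For coverage at $K$, apply Lemma 3.1 to the power of two in $(K/2,K]$. For expansion at $K$, let $K'$ be the power of two in $(K/(2\lambda),K/\lambda]$. It lies in the range of Lemma A.2, so Lemma 3.1 gives
$$K\prod_jg_T(m_j,K)\ge\lambda K'\prod_jg_B(m_j,K')\ge n .$$
Hence $T^*\le2\lambda B\le4\lambda^5T_0$. ∎

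When $d\ge n$, the fixed features $\phi_i=e_i$ realize every score vector. The same proof then applies to schemes that know the features.

### A.5 EXAMPLES

*Proof of Theorem 4.1.* Take logarithms to base $T$, and write $\nu=\log_Tn$, $\delta=\log_Td$, $\kappa=\log_TK$ and $x_j=\log_Tm_j-1\ge-1$. Let $G(z)$ equal $1$ on $[0,1]$, $2-z$ on $[1,2]$, and $0$ elsewhere.

Coverage says that the intervals $[x_j,x_j+2]$ cover $[0,\nu-1)$. In particular, $\nu\le2r+1$. Expansion says that
$$\sum_jG(\kappa-x_j)\ge\nu-\kappa\qquad\text{for }1<\kappa<h:=\min\{\delta,\nu-1\}. \tag{8}$$
If $\delta>1$ and $\nu>2$, letting $\kappa\downarrow1$ gives
$$\#\{j:x_j\le1\}\ge\nu-1. \tag{9}$$

**Parts 1 and 2.** Every admissible $T$ satisfies $T\ge n^{1/(2r+1)}$ and, by (9), $T\ge\min\{d,n^{1/(r+1)}\}$. Conversely, if $T\ge\max\{d,n^{1/(2r+1)}\}$, then (8) is vacuous and $x_j=2j-2$ gives coverage. For every $d$, the choice $x=(0)$ attains $\nu=2$, and $x=(0,1)$ attains $\nu=3$.

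**Part 3.** Part 2 handles $r\le2$. For $x=(0,1,1)$, the sum in (8) is $4-\kappa$ on $(1,2]$ and $6-2\kappa$ on $[2,3]$. This attains $\nu=7/2$. Adding $x_4=2$ attains $\nu=4$. Coverage holds in both cases.

Suppose $r=3$ and $\nu>7/2$. By (9), all $x_j\le1$, and by coverage one is at most $0$. At $\kappa=5/2$ the sum is at most $1<\nu-\kappa$, a contradiction.

Suppose $r\le5$ and $\nu>4$. By (9), four of the $x_j$ are at most $1$. At $\kappa=3$ the sum is at most $1<\nu-\kappa$, again a contradiction.

**Part 4.** Here $h=\min\{\gamma\nu,\nu-1\}$. We have $\int G=3/2$ and $\int_0^{\gamma\nu}(\nu-\kappa)\,d\kappa=\gamma(2-\gamma)\nu^2/2$. The part of the latter integral outside $(1,h)$ is at most $\nu+1/2$. Integrating (8) gives
$$3r\ge\gamma(2-\gamma)\nu^2-2\nu-1.$$
Together with $\nu\le2r+1$, this proves the lower bound.

For the upper bound, let
$$F(x)=\frac{(\nu+2)^2-(\nu+1-x)^2}{3}.$$
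This function is increasing and concave on $[-1,\nu]$, with $F(-1)=0$. Place one $x_j$ at each point of $[-1,h]$ where $F$ is an integer. For $x\in[-1,h]$, the number of these points up to $x$ is $\Lambda(x)=\lfloor F(x)\rfloor+1$. For $1<\kappa<h$, concavity gives
$$\sum_jG(\kappa-x_j)=\int_1^2\big(\Lambda(\kappa)-\Lambda(\kappa-z)\big)\,dz\ge\int_1^2\big(zF'(\kappa)-1\big)\,dz=\nu-\kappa .$$
Another $\lceil(\nu-1)/2\rceil$ points ensure coverage. The total number of points is at most
$$F(\gamma\nu)+1+\frac{\nu+1}2\le\frac{\gamma(2-\gamma)}3\nu^2+4\nu .\qquad∎$$
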